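# WORST-CASE SIZE OF THE CLASSICAL MANOVA TESTS UNDER EXCHANGEABLE ERRORS IN HIGH-DIMENSIONAL SETTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four classical MANOVA tests, used with their normal-theory critical values of level $\alpha<1/2$, when the rows of the error matrix are only assumed to be exchangeable. Let there be $N$ observations of dimension $p$ in $q+1$ groups of equal size, where $q=o(N)$ and $p/N$ is bounded away from 0 and 1. We find, up to $o(1)$, the largest size of the Bartlett–Nanda–Pillai, Wilks and Lawley–Hotelling tests over all error distributions. The first test always keeps its level asymptotically. With $r=p/(N-1-p)$, the second does so if and only if $\limsup rq^2/N\le4$, and the third if and only if $\limsup rq^2/N\le1$. The largest size of Roy's test tends to one as soon as $q\to\infty$. For the first three tests we also treat regression designs with regular leverages, assuming $q=o(N^{5/7})$ in the Wilks and Lawley–Hotelling cases. The proofs rest on non-asymptotic error bounds that require neither moments nor independence of coordinates.

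*Mathematics Subject Classification.* Primary 62H15; Secondary 62E17, 62F35.

*Key words and phrases.* MANOVA, robustness, worst-case size, error bounds, permutation distribution, high-dimensional data.

## 1. Introduction

High-dimensional observations, such as gene expressions, spectra or asset returns, are seldom normal. Yet the critical values of the MANOVA tests are computed under normality. An error bound for a normal-theory approximation therefore leaves a question open: how large can the true probability of a false rejection be?

Lipatiev and Ulyanov [1] bounded the error of the normal approximation for the Lawley–Hotelling and Bartlett–Nanda–Pillai statistics, for normal errors, a fixed number of hypotheses and dimension proportional to the sample size. Their proof shows that both statistics are close to one linear statistic. We ask how much of this survives when the error distribution is arbitrary and the number of hypotheses grows.

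The tests then separate, and the points at which they do so can be located exactly. For a balanced one-way layout with growing group size and proportional dimension, the worst-case sizes are asymptotically ordered as Bartlett–Nanda–Pillai, Wilks, Lawley–Hotelling. When the number of groups grows, Roy's test comes last. This gives a precise form to the recommendation of the Bartlett–Nanda–Pillai test that Olson [5] drew from simulations.

Section 2 states the main results, Theorems 1 and 2, and the non-asymptotic bounds behind them, Theorems 3 and 4. Section 3 develops the required estimates for random permutations, and Section 4 proves the theorems.

## 2. Main results

Consider the model and hypothesis
$$X=\mathbf 1\,\mathbb B_0+Z\,\mathbb B+\mathcal E,\qquad H_0:\ \mathbb B=O .$$
Here $X$ and $\mathcal E$ are $N\times p$ matrices, $\mathbf 1$ is the column of ones and $Z$ is a non-random $N\times q$ matrix. Put $I_0=I_N-N^{-1}\mathbf 1\mathbf 1^T$. Let $H$ be the orthogonal projection onto the columns of $I_0Z$, assumed to have rank $q$. Throughout, $H_0$ holds, $N\ge12$ and $p+q\le N-1$.

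Let $S_h=X^THX$ and $S_e=X^T(I_0-H)X$. Let $\lambda_1\ge\dots\ge\lambda_q$ be the non-zero eigenvalues of $S_h(S_h+S_e)^{-1}$, completed by zeros. Roy's test uses $\lambda_1$. The other three tests use $\sum_i f(\lambda_i)$, and we attach a constant $b$ to each.

| Test | $f(x)$ | $b$ |
|---|---|---|
| Bartlett–Nanda–Pillai (BNP) | $x$ | $0$ |
| Wilks | $-\ln(1-x)$ | $1/4$ |
| Lawley–Hotelling (LH) | $x/(1-x)$ | $1$ |

Wakaki, Fujikoshi and Ulyanov in [2] derived expansions for these statistics under normality when $q$ is fixed and $p/N$ tends to a limit in $(0,1)$. In that setting [1] gives error bounds of order $N^{-1/2}\ln N$. For non-normal errors, Wakaki, Yanagihara and Fujikoshi in [6] obtained expansions with $p$ fixed. Bai, Choi and Fujikoshi in [7] treated high dimensions for errors built from independent components with finite fourth moments, and Li, Pan and Zhou in [11] studied Hotelling's $T^2$ under tail conditions.

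Box and Watson in [3] and Mardia in [4] computed permutation variances and found that sensitivity to non-normal errors is governed by the non-normality of the design. For the univariate $F$ test, Calhoun [8] and Anatolyev [9] identified the role of leverages when there are many regressors, and Xia et al. [10] studied robustness jointly in the design and the errors. To our knowledge, the worst-case size of the high-dimensional MANOVA tests has not been determined before.

Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Each test rejects when its statistic exceeds the exact upper $\alpha$-point computed for independent $N_p(0,\Sigma)$ rows. By convention it accepts when $S_h+S_e$ is singular. Its *worst-case size* is
$$\alpha^*=\sup\{\mathbf P(\text{reject } H_0):\ \text{the rows of }\mathcal E\text{ are exchangeable}\}.$$
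We write
$$\nu=N-1,\quad c=\frac p\nu,\quad r=\frac c{1-c},\quad v=c(1-c),\quad h=\frac q\nu,\quad \sigma_0^2=2vh(1-h).$$

**Theorem 1.** *Consider the one-way layout with $q+1$ groups of equal size. Let $N\to\infty$, let $q=o(N)$, and let $c$ be bounded away from 0 and 1. Then for the BNP, Wilks and LH tests*
$$\alpha^*=\Phi\left(r\sqrt{\frac{b\,q^3}{2N^2}}-\frac{z_\alpha}{\sqrt{\max(1,\ brq^2/N)}}\right)+o(1).\tag{1}$$
*If also $q\to\infty$, then $\alpha^*\to1$ for Roy's test. In each case the supremum is attained up to $o(1)$ by independent rows drawn from a mixture of at most two centered spherical normal laws.*

Thus $\alpha^*\to\alpha$ if and only if $\limsup brq^2/N\le1$. For the Wilks and LH tests, $\alpha^*$ rises from $\alpha$ to $1/2$ on the scale $q\asymp N^{1/2}$, and from $1/2$ to $1$ on the scale $q\asymp N^{2/3}$.

For a general design put $G=H-hI_0$ and
$$\ell=\max_iH_{ii},\qquad \kappa=\frac{\sum_iG_{ii}^2}{2h(1-h)},\qquad \omega=\sum_{i,j}G_{ij}^4,\qquad \tau=\frac{b\,r\,\omega}{h(1-h)} .$$
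Since $G_{ii}=H_{ii}-q/N$, the number $\kappa$ measures the imbalance of the design. For a fixed constant $K$ we use the condition
$$\mathbf A:\qquad K^{-1}\le c\le1-K^{-1},\qquad \ell\le Kh,\qquad \kappa\le K .$$

**Theorem 2.** *Let $N\to\infty$ under condition $\mathbf A$. Assume $q=o(N)$ for the BNP test, and $q=o(N^{5/7})$ for the Wilks and LH tests. Then*
$$\alpha^*=\Phi\left(\sqrt{\frac{rh\tau}{2}}-\frac{z_\alpha}{\sqrt{\max(1,\ \kappa+\tau)}}\right)+o(1).\tag{2}$$
*The supremum is attained up to $o(1)$ by the same class of mixtures.*

For example, take two groups with fixed proportions $g$ and $1-g$. Then $2\kappa\to 1/(g(1-g))-4$. So, in proportional dimension, Hotelling's two-sample test asymptotically keeps its level for all exchangeable errors exactly when $g(1-g)\ge1/6$.

We turn to the non-asymptotic bounds. Suppose that $I_0X$ has rank $p$, and let $P$ be the projection onto its columns. Let $\mathbf P^*$ denote probability when $X$ is held fixed and its rows are permuted uniformly at random. For exchangeable errors, null probabilities are averages of $\mathbf P^*$-probabilities. The data enter our approximations only through
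$$\theta=\frac1{Nv}\sum_i\Big(P_{ii}-\frac pN\Big)^2 .$$
We shall see that $0\le\theta<1$. With $\beta_k=f^{(k)}(c)/(k!\,f'(c))$, define
$$T=\frac1{\sigma_0}\Big\{\sum_{i=1}^q\frac{f(\lambda_i)-f(c)}{f'(c)}-qvh\big(\beta_2+\beta_3(1-2c)h+2\beta_4vh\big)\Big\},$$
$$s^2=1-\theta+\kappa\theta+\tau\theta^2,\qquad \mu=\frac{\sigma_0\,\tau\,\theta^2}{2(1-c)} .$$

**Theorem 3.** *Under condition $\mathbf A$ there is a constant $C$, depending only on $K$, such that for the Wilks and LH statistics and every $X$ with $\operatorname{rank}I_0X=p$*
$$\sup_z\Big|\mathbf P^*(T\le z)-\Phi\Big(\frac{z-\mu}{s}\Big)\Big|\le\frac{C\sqrt h\,(1+qh^2)}{\min(s,1)} .$$

**Theorem 4.** *There is an absolute constant $C$ such that for the BNP statistic, every design and every $X$ with $\operatorname{rank}I_0X=p$*
$$\sup_z\big|\mathbf P^*(T\le z)-\Phi(z/s)\big|\le\frac{C\,\ell}{\sigma_0\,s} .$$

The variance in Theorem 4 is essentially that of [3] and [4]. Since $\theta$ is observable, both theorems give closed-form approximations to permutation p-values. We have not evaluated the constants numerically.

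For normal errors and fixed $q$, take groups of nearly equal size. Then $\mathbf E\theta\le2/N$ (see Section 4), and averaging gives the bounds of [1] without the logarithm, in agreement with [2].

The order in Theorem 4 cannot be improved in general. Take equal groups of size $m$ and $2p\le N$, and let $P$ project onto the differences of $p$ disjoint pairs of coordinate vectors. Then $\sum\lambda_i$ lies on a lattice of span $1/m>\ell$, so the error is at least a constant times $\min(1,\ell/(\sigma_0s))$.

## 3. Lemmas

In this section $\pi$ is a uniform permutation of $\{1,\dots,N\}$, and $\mathbf E$ and $\mathbf{Var}$ refer to $\pi$. We write $B^\pi=(B_{\pi(i)\pi(j)})$ and $\langle M,B\rangle=\operatorname{tr}M^TB$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product.

For a pair $e=\{i<j\}$ put $\pi^e=\pi\circ(i\,j)$, and let $d_e$ be the difference of the $i$th and $j$th coordinate vectors. Then
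$$B^{\pi^e}=(I-d_ed_e^T)B^\pi(I-d_ed_e^T),\qquad \sum_ed_ed_e^T=NI_0 .\tag{3}$$
For a function $F$ of $\pi$ define
$$D_eF(\pi)=F(\pi^e)-F(\pi),\qquad \mathcal LF=-\frac1N\sum_eD_eF,\qquad \mathcal D(F)=\frac1{2N}\sum_e\mathbf E(D_eF)^2 .$$
The symmetry $\pi\leftrightarrow\pi^e$ gives
$$\mathbf E[F'\,\mathcal LF]=\frac1{2N}\sum_e\mathbf E[D_eF\,D_eF'] .\tag{4}$$

Let $\mathcal S$ be the space of symmetric matrices with zero row sums and zero trace. It is the orthogonal sum of $\mathcal S_1=\{I_0\operatorname{diag}(x)I_0:\ x\perp\mathbf 1\}$ and the subspace $\mathcal S_2$ of matrices with zero diagonal. Their dimensions are $N-1$ and $N(N-3)/2$. Denote the orthogonal projections of a matrix $B$ onto them by $B_{(1)}$ and $B_{(2)}$. For $B\in\mathcal S$,
$$B_{(1)}=\frac N{N-2}\,I_0\operatorname{diag}(B_{11},\dots,B_{NN})I_0,\qquad \|B_{(1)}\|_F^2=\frac N{N-2}\sum_iB_{ii}^2 .\tag{5}$$

The first lemma collects known facts.

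**Lemma 1.** (a) *For every $F$, $\mathbf{Var}F\le\mathcal D(F)$.*

(b) *If $F$ is a sum of functions, each depending on at most $k$ of the values $\pi(i)$, then $\mathcal D(F)\le2k\,\mathbf{Var}F$.*

(c) *Let $M\in\mathcal S_k$ and $F=\langle M,B^\pi\rangle$. Then $\mathcal LF=F$ for $k=1$, and $\mathcal LF=(2\nu/N)F$ for $k=2$. Moreover, $\mathbf EF=0$ and $\mathbf EF^2=\|M\|_F^2\|B_{(k)}\|_F^2/\dim\mathcal S_k$.*

*Proof of Lemma 1.* Part (a) is the spectral gap of random transpositions [12]. The operator $\mathcal L$ does not change if the transpositions act on values instead of positions. In that form it preserves the functions of $\pi(i_1),\dots,\pi(i_k)$. At most $kN$ transpositions move such a tuple, so the eigenvalues of $\mathcal L$ on these functions are at most $2k$. This gives (b). The eigenvalues in (c) follow from (3). The second moment is Schur's orthogonality relation for the absolutely irreducible representations $\mathcal S_1$ and $\mathcal S_2$. □

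Let $\gamma(B)$ be the infimum of $\max_i|x_i|\max_j|y_j|$ over all representations $B_{ij}=x_i^Ty_j$. This is a norm, and it satisfies the classical inequalities
$$\max_{i,j}|B_{ij}|\le\gamma(B)\le\|B\|,\qquad \|M\circ B\|\le\|M\|\,\gamma(B).\tag{6}$$
If $B$ is positive semi-definite, then $\gamma(B)=\max_iB_{ii}$.

Normal approximation of doubly indexed permutation statistics is studied in [13] and [14], among others. We need a version in which the linear part may vanish and a remainder is allowed. Its proof combines the exchangeable-pair argument of Shao and Zhang [15] and Zhang [16] with Chatterjee's idea [17] of bounding a Hessian in operator norm.

**Lemma 2.** *Let $W=\sum_t\langle M_t,B_t^\pi\rangle$ be a finite sum in which all matrices are symmetric with zero row sums, and let $\sigma^2=\mathbf{Var}W>0$. Put*
$$\delta=\sum_t\min\{\|M_t\|\gamma(B_t),\ \gamma(M_t)\|B_t\|\}.$$
*Then, with an absolute constant $C$, for every function $R$ of $\pi$*
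$$\sup_z\big|\mathbf P(W+R-\mathbf E(W+R)\le\sigma z)-\Phi(z)\big|\le C\,\frac{\delta+\sqrt{\mathcal D(R)}}{\sigma}.$$

*Proof of Lemma 2.* We may assume $\sigma=1$ and $\mathbf ER=0$. Each matrix decomposes as $B=\nu^{-1}(\operatorname{tr}B)I_0+B_{(1)}+B_{(2)}$. By (5), the first two terms have operator norm at most $C\max|B_{ii}|$. So passing to components multiplies $\|\cdot\|$ and $\gamma$ by at most a constant. The multiples of $I_0$ contribute only $\mathbf EW$, and we discard them.

Thus $W=W_1+W_2$, where $W_k$ is built from matrices in $\mathcal S_k$. Put $\xi_e=(D_eW_1,D_eW_2)\in\mathbb R^2$. By Lemma 1(c), $W_1$ and $W_2$ are orthogonal and
$$\sum_e\mathbf E|\xi_e|^2\le4N .\tag{7}$$

*Step 1: second differences.* For $F=\langle M,B^\pi\rangle$ and disjoint pairs $e,e'$, relation (3) gives
$$D_eF=-2d_e^TMB^\pi d_e+(d_e^TMd_e)(d_e^TB^\pi d_e),\qquad D_{e'}D_eF=2(d_e^TMd_{e'})(d_e^TB^\pi d_{e'}).$$
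The last expression vanishes if $M\in\mathcal S_1$. Put $\Gamma_{ee'}=D_{e'}D_eW_2$ for disjoint pairs and $\Gamma_{ee'}=0$ otherwise. This matrix is symmetric. We claim that
$$\|\Gamma\|\le CN\delta,\qquad \max_{e'}\sum_e\Gamma_{ee'}^2\le CN\delta^2,\qquad \sum_{e,e'}\mathbf E\Gamma_{ee'}^2\le16N^2 .\tag{8}$$

The matrix $(d_e^TMd_{e'})$ has norm at most $N\|M\|$, and its columns have squared length at most $2N\|M\|^2$. The matrix $(d_e^TB^\pi d_{e'})$ has $\gamma$-norm at most $4\gamma(B)$. By (6), their entrywise product has norm at most $4N\|M\|\gamma(B)$. Deleting intersecting pairs removes at most $2N$ entries from each row and column, each at most $8\|M\|\gamma(B)$ in absolute value. The roles of $M$ and $B$ may be exchanged. Summing over $t$ proves the first two bounds.

Since $\mathcal L$ commutes with $D_e$, we have $\mathcal D(D_eW_2)\le2\mathbf E(D_eW_2)^2$. Together with (7), this proves the third bound.

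*Step 2: fourth moments.* We show that
$$\mathbf E|\xi_e|^4\le C\delta^2\,\mathbf E|\xi_e|^2 .\tag{9}$$
Let $e=\{i,j\}$. If $M=I_0\operatorname{diag}(x)I_0$, then $D_eF=-(x_i-x_j)(B^\pi_{ii}-B^\pi_{jj})$. Hence $|D_eW_1|\le C\delta$. If $M,B\in\mathcal S_2$, then
$$D_eF=-2\sum_{k\ne i,j}(M_{ik}-M_{jk})(B^\pi_{ik}-B^\pi_{jk}),\qquad \sum_{k\ne i,j}(M_{ik}-M_{jk})=0 .$$
So $Y=D_eW_2$ has mean zero under the conditional expectation $\mathbf E'$ given $\pi(i)$ and $\pi(j)$. Apply Lemma 1(a) to the remaining $N-2$ positions, first for $Y$ and then for $Y^2$. By (8),
$$\mathbf E'Y^2\le C\delta^2,\qquad \mathbf E'Y^4-(\mathbf E'Y^2)^2\le\frac2{N-2}\,\mathbf E'\Big[Y^2\sum_{e'}\Gamma_{ee'}^2\Big]\le C\delta^2\,\mathbf E'Y^2 .$$
This proves (9).

*Step 3: a variance bound.* Let $\psi:\mathbb R^2\to\mathbb R$ be positively homogeneous of degree 2 and smooth away from the origin. Its gradient is then Lipschitz. We claim that
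$$S_\psi=\frac1N\sum_e\psi(\xi_e)\quad\text{satisfies}\quad \mathbf{Var}S_\psi\le C_\psi\,\delta^2 .\tag{10}$$
By Taylor's formula,
$$N\,|D_{e'}S_\psi|\le\Big|\sum_e\Gamma_{ee'}\,\partial_2\psi(\xi_e)\Big|+C\sum_e\Gamma_{ee'}^2+C\sum_{e\cap e'\ne\emptyset}\big(|\xi_e(\pi)|^2+|\xi_e(\pi^{e'})|^2\big).$$
Square, sum over $e'$ and take expectations. The three terms contribute at most
$$CN^2\delta^2\sum_e\mathbf E|\xi_e|^2,\qquad CN\delta^2\sum_{e,e'}\mathbf E\Gamma_{ee'}^2,\qquad CN^2\sum_e\mathbf E|\xi_e|^4 .$$
By (7)–(9), each is at most $CN^3\delta^2$. Lemma 1(a) now gives (10).

*Step 4: Stein's equation.* Put $V=W+R$ and $W'=W_1+NW_2/(2\nu)$. Then $\mathcal LW'=W$ and $|D_eW'|\le2|\xi_e|$. Let $g$ be the bounded solution of $g'(x)-xg(x)=1_{\{x\le z\}}-\Phi(z)$. The functions $g$, $g'$ and $xg(x)$ are bounded by 1, and $xg(x)$ is increasing [18, Lemma 2.3]. Hence $g'=g_1-g_2$, where $g_1,g_2$ are non-decreasing and bounded by 1. It follows that
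$$|D_eg(V)-g'(V)D_eV|\le\sum_{k=1,2}D_eV\,D_eg_k(V).$$
The symmetry $\pi\leftrightarrow\pi^e$ gives $\mathbf E[|\xi_e|D_eV\,D_eg_k(V)]=-2\mathbf E[|\xi_e|D_eV\,g_k(V)]$. Applying (4) to $\mathbf E[g(V)\mathcal LW']$, we get
$$|\mathbf P(V\le z)-\Phi(z)|\le\mathbf E|R|+\mathbf E\Big|1-\frac1{2N}\sum_eD_eW'D_eV\Big|+\frac4N\,\mathbf E\Big|\sum_e|\xi_e|D_eV\Big| .$$

Write $D_eV=D_eW+D_eR$. By the Cauchy–Schwarz inequality, (7) and Lemma 1(a), the terms containing $R$ total at most $C\sqrt{\mathcal D(R)}$. The two remaining expressions have mean zero. By (10) with $\psi(x)=(x_1+Nx_2/(2\nu))(x_1+x_2)$ and $\psi(x)=|x|(x_1+x_2)$, they contribute at most $C\delta$. □

Permuting the rows of $X$ is equivalent to permuting the design. From now on $P$ is fixed, and $H$ and $G$ stand for $H^\pi$ and $G^\pi$. Write $H=UU^T$, where $U^TU=I_q$ and the rows of $U$ are permuted by $\pi$. Put
$$A=P-cI_0\in\mathcal S,\qquad \Delta=U^TAU,\qquad t_k=\operatorname{tr}(GA)^k .$$
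The eigenvalues of $\Delta$ are $\lambda_i-c$, and
$$A^2=(1-2c)A+vI_0,\qquad G^2=(1-2h)G+h(1-h)I_0 .\tag{11}$$

In the rest of this section condition $\mathbf A$ holds, and constants depend only on $K$. Since $G^a=(1-h)^aH+(-h)^a(I_0-H)$, for $a\ge1$ we have
$$\max_{i,j}|(G^a)_{ij}|\le Ch,\quad \|G^a\|_F^2\le q,\quad \sum_iG_{ii}^2\le Ch,\quad \|G\circ G\|\le Ch,\quad \omega\le Cqh^2 .\tag{12}$$

**Lemma 3.** *Let $B_1,\dots,B_k\in\mathcal S$ have norm at most 2, and put $[ij]=N^{-1}\sum_x(B_i)_{xx}(B_j)_{xx}$. Let $Y$ be a trace, or a product of traces, of words $GB_iGB_j\cdots$ in which each $B_j$ is used once.*

(a) *For $k=2,3,5$, the mean $\mathbf EY$ is $O(h)$, $O(h^2)$, $O(qh^3)$ respectively.*

(b) *For $k=4$,*
$$\mathbf E\operatorname{tr}(GB_1GB_2GB_3GB_4)=\omega\,[13][24]+O(h^2),$$
$$\mathbf E\operatorname{tr}(GB_1GB_2)\operatorname{tr}(GB_3GB_4)=\omega\,([13][24]+[14][23])+O(h^2).$$

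(c) $\mathbf Et_3^2\le C(\theta^2h\omega+h^2+qh^4)$.

*Proof of Lemma 3.* The variable $Y$ is a sum over $2k$ indices, each shared by one factor $G$ and one factor $B_j$. A partition $\rho$ of the $2k$ positions defines a graph whose vertices are the blocks and whose edges are the factors $G$. Let $G(\rho)$ be the sum of the product of these factors over all indices that are constant on blocks. Define $B(\rho')$ and its graph in the same way from the factors $B_j$.

Grouping index tuples by their pattern of coincidences and applying Möbius inversion gives the Weingarten formula for permutations (see [19]):
$$\mathbf EY=\sum_{\rho,\rho'}\operatorname{Wg}(\rho,\rho')\,G(\rho)B(\rho'),\qquad \operatorname{Wg}(\rho,\rho')=\sum_{\rho''\le\rho\wedge\rho'}\frac{\operatorname{Mob}(\rho'',\rho)\operatorname{Mob}(\rho'',\rho')}{N(N-1)\cdots(N-|\rho''|+1)} .$$
Here $\le$ is refinement, $|\rho|$ is the number of blocks and $\operatorname{Mob}$ is the Möbius function. Thus $\operatorname{Wg}(\rho,\rho')=O(N^{-|\rho\wedge\rho'|})$ and $\operatorname{Wg}(\rho,\rho)=N^{-|\rho|}(1+O(1/N))$.

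All row sums and traces vanish. So we need only consider graphs in which every degree is at least 2 and every component has at least two edges.

For independent uniform indices $x,y$, both $G_{xy}^2$ and $G_{xx}^2$ have mean $O(h/N)$. Apply the Cauchy–Schwarz inequality to two edges and bound the others by $Ch$. This gives
$$N^{-|\rho|}|G(\rho)|\le CN^{-1}h^{k-1}.\tag{13}$$

For $B(\rho')$ we use the theorem of Mingo and Speicher [20]. It bounds the sum over a connected graph by $N^{\max(1,L/2)}$ times the product of the operator norms, where $L$ is the number of leaves in the tree of two-edge-connected components. In our graphs each leaf contains an edge, so $L\ge3$ requires at least $2L$ edges. A component with at most five edges therefore contributes $O(N)$, and one with six edges contributes $O(N^{3/2})$.

Call a term *paired* if every component of the graph of $\rho'$ has two edges and $\rho\le\rho'$. If $\rho\not\le\rho'$, then $|\rho\wedge\rho'|\ge|\rho|+1$. By (13), for $2\le k\le6$ every term that is not paired is
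$$O\big(N^{\lceil k/2\rceil-2}h^{k-1}\big).$$
This is within the stated errors, and it settles $k=3$ and $k=5$.

In a paired term each component of $\rho'$ occupies four positions. The partition $\rho$ either keeps them together or splits them into two pairs. In the first case the component contributes $N[ij]$ to $B(\rho')$, and in the second it contributes $O(N)$. All vertices of the graph of $\rho$ have degree 4 or 2.

Define the *weight* of a component of that graph as $N^{-u/2}$ times its sum, where $u$ is its number of vertices of degree 2. Up to a bounded factor, a paired term is the product of the weights and of one bracket $[ij]$ for each vertex of degree 4. Summing out vertices of degree 2 produces powers of $G$. We classify components by the number $n_4$ of vertices of degree 4, and use (11) and (12). A component has $2n_4+u$ edges, and five edges cannot occur.

- If $n_4=0$, the sum is $\operatorname{tr}G^u=O(q)$. The weight is $O(h)$, and it is $O(h^2)$ for $u\ge4$.
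- If $n_4=1$, the sum is $\sum_x(G^a)_{xx}(G^{a'})_{xx}$ with $a+a'=u+2$. For $u\le1$ it is a bounded multiple of $\sum_xG_{xx}^2=O(h)$. For $u\ge2$ the weight is $O(h^2)$.
- If $n_4=2$ and $u=0$, the weight is either $\omega$ or $\sum_{x,y}G_{xx}G_{xy}^2G_{yy}=O(h^2)$. If $u=2$, at least two paths join the two vertices of degree 4. The sum is then $O(qh^2)$ and the weight is $O(h^3)$.
- If $n_4=3$, then $u=0$ and there are four graphs. With $\Lambda=\operatorname{diag}(G_{xx})$, their sums are
$$\operatorname{tr}(G\circ G)^3,\qquad \operatorname{tr}(\Lambda G)^3,\qquad \mathbf 1^T\Lambda(G\circ G)^2\Lambda\mathbf 1,\qquad \langle G\circ G\circ G,\ G\Lambda G\rangle .$$
These are $O(h\omega)$, $O(h^2)$, $O(h^3)$ and $O(h^{3/2}\omega^{1/2})$. So all four are $O(h\omega+h^2)$.

For $k=2$ this proves (a). For $k=4$ every paired term is $O(h^2)$, except when $\rho=\rho'$ and the graph of $\rho$ is a quadruple edge. That happens exactly for the pairings displayed in (b), and $\omega/N=O(h^3)$. For (c), every bracket equals $v\theta$. A term in which $\omega$ appears carries at least two brackets and a factor $O(h)$, and all other paired terms are $O(h^2)$. □

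**Lemma 4.** *For $k\le5$ we have $\operatorname{tr}\Delta^k=t_k+h\sum_{1\le j<k}a_{kj}t_j+c_k$, where the $a_{kj}$ are bounded non-random numbers and*
$$c_1=0,\quad c_2=qvh,\quad c_3=qv(1-2c)h^2,\quad c_4=2qv^2h^2+O(qh^3),\quad c_5=O(qh^3).$$

*Proof of Lemma 4.* Expand $\operatorname{tr}\Delta^k=\operatorname{tr}(GA+hA)^k$. By (11), each resulting trace is a linear combination of the $t_j$ plus a constant.

The constant vanishes for an alternating word in $G$ and $A$ in which at most one exponent exceeds 1. Indeed, replacing that power by $I_0$ merges its two neighbours and gives a shorter word of the same kind. The process ends with $\operatorname{tr}G=0$ or $\operatorname{tr}A=0$.

The remaining terms are $h^k\operatorname{tr}A^k$ and
$$2h^2\operatorname{tr}(GA^2GA^2)\quad(k=4),\qquad 5h^2\operatorname{tr}(GAGA^2GA^2),\quad 5h^3\operatorname{tr}(GA^2GA^3)\quad(k=5).$$
By (11), the constants of these three are $2qv^2h^2(1-h)$, $0$ and $O(qh^3)$. Finally, $\operatorname{tr}A^2=\nu v$, $\operatorname{tr}A^3=\nu v(1-2c)$ and $|\operatorname{tr}A^k|\le\nu$. □

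The first part of the next proof uses the method of matrix exchangeable pairs [21].

**Lemma 5.** *We have $\mathbf E\operatorname{tr}\Delta^8\le Cqh^4$ and $\mathbf E\operatorname{tr}\Delta^6\le Cqh^3$. If $\varphi\in C^2[-1,1]$, $\varphi'(0)=0$ and $|\varphi''(x)|\le x^2$, then $\mathcal D(\operatorname{tr}\varphi(\Delta))\le Cqh^4$.*

*Proof of Lemma 5.* For the moment let $A$ be any matrix in $\mathcal S$ of bounded norm. By (3),
$$D_e\Delta=-w_ey_e^T-y_ew_e^T,\qquad w_e=U^Td_e,\qquad y_e=U^T\big(Ad_e-\tfrac12(d_e^TAd_e)d_e\big).$$
Here $|w_e|^2\le4\ell$, $\sum_ew_ew_e^T=NI_q$ and $\sum_ey_ey_e^T\preceq CNI_q$.

Let $y=U^Tx$, where $x$ is a fixed vector of bounded length. Then $\mathcal Ly=y$ and $\sum_e|D_ey|^2\le CN\ell$. Pairing $y$ with $|y|^6y$ in (4) gives $\mathbf E|y|^8\le C\ell\,\mathbf E|y|^6$. Hence $\mathbf E|y_e|^8\le Ch^4$.

Put $\mathcal M=\mathbf E\operatorname{tr}\Delta^8$. Since $w^T\Delta^6w\le(w^T\Delta^8w)^{3/4}|w|^{1/2}$, Hölder's inequality gives
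$$J:=\frac1N\sum_e\mathbf E\big[(w_e^T\Delta^6w_e)|y_e|^2\big]\le\mathcal M^{3/4}\Big(\frac1N\sum_e\mathbf E|w_e|^2|y_e|^8\Big)^{1/4}\le C\mathcal M^{3/4}(qh^4)^{1/4}.\tag{14}$$

Suppose that $A\in\mathcal S_1$ or $A\in\mathcal S_2$. Then $\Delta$ is an eigenfunction of $\mathcal L$ with eigenvalue at least 1. For symmetric $B,B'$,
$$\operatorname{tr}(B-B')(B^7-B'^7)\le\tfrac72\operatorname{tr}(B-B')^2(B^6+B'^6).$$
This follows from the scalar inequality by expanding in the two eigenbases. Also $(D_e\Delta)^2\preceq2|y_e|^2w_ew_e^T+2|w_e|^2y_ey_e^T$. Therefore (4) yields
$$\mathcal M\le\frac7{2N}\sum_e\mathbf E\operatorname{tr}\big((D_e\Delta)^2\Delta^6\big)\le CJ+Ch\,\mathbf E\operatorname{tr}\Delta^6\le C\mathcal M^{3/4}(qh^4)^{1/4}.$$
So $\mathcal M\le Cqh^4$. Minkowski's inequality extends this to $A=A_{(1)}+A_{(2)}$, and Hölder's inequality gives the sixth moment.

Finally, $\varphi$ is a difference of two convex functions whose derivatives are bounded by $|x|^3$. So we may assume that $\varphi$ is such a function. Then $F=\operatorname{tr}\varphi(\Delta)$ is convex in $\Delta$, and $-D_eF\le2w_e^T\varphi'(\Delta)y_e$. Since $D_eF$ has a symmetric distribution, $\mathcal D(F)\le4J$. Now apply (14). □

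## 4. Proofs of theorems

We begin with the non-asymptotic bounds.

*Proof of Theorem 4.* Here $\sigma_0T=t_1=\langle A,H\rangle=\langle A,G\rangle$. We have $\|A\|_F^2=\nu v$ and $\|G\|_F^2=\nu h(1-h)$. With $a=N/(N-2)$, formula (5) gives $\|A_{(1)}\|_F^2=aNv\theta$, so that $\theta<1$. It also gives $\|G_{(1)}\|_F^2=2a\kappa h(1-h)$. By Lemma 1(c), $\mathbf Et_1=0$ and
$$\mathbf Et_1^2=\sigma_0^2\Big[\frac{a^2N}{\nu}\kappa\theta+\frac{(\nu-aN\theta)(\nu-2a\kappa)}{N(N-3)}\Big]=\sigma_0^2\Big[1-\theta+\kappa\theta+O\Big(\frac{1+\kappa}N\Big)\Big].$$
Since $\ell\ge q/N$ and $\sum_iG_{ii}^2\le N\ell^2$, we obtain, with an absolute constant,
$$\mathbf Et_1^2=\sigma_0^2(1-\theta+\kappa\theta)+O(\ell^2).\tag{15}$$

We may assume that $\ell/(\sigma_0s)$ is small, since otherwise the theorem is trivial. The standard deviation of $t_1$ is then $\sigma_0s\,(1+O(\ell^2/(\sigma_0s)^2))$. Apply Lemma 2 with $R=0$ and $\delta\le\|A\|\gamma(H)\le\ell$. □

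*Proof of Theorem 3.* Put $\varepsilon=\sqrt h(1+qh^2)$. We may assume $h\le1/2$, so that $\sigma_0^2\asymp h$. For both statistics,
$$\beta_2^2\,v=br,\qquad \beta_4\,v=\frac{br}{1-c}.\tag{16}$$

*Truncation.* Let $x_0=(1-c)/2$ and $\phi(x)=(f(c+x)-f(c))/f'(c)$ for $x\le x_0$. Continue $\phi$ beyond $x_0$ by its Taylor polynomial of degree 2 at $x_0$. Define $\widetilde T$ as $T$, with the sum over $i$ replaced by $\operatorname{tr}\phi(\Delta)$. Since $f'''\ge0$, we have $\widetilde T\le T$, with equality when $\lambda_1\le c+x_0$. By Lemma 5,
$$\mathbf P^*(T\ne\widetilde T)\le\mathbf P^*(\lambda_1>c+x_0)\le Cqh^3\le C\varepsilon .\tag{17}$$

*The mean.* On $[-1,1]$ we have $\phi(x)=\sum_{k=1}^5\beta_kx^k+O(x^6)$. Lemma 3 gives $\mathbf Et_4=v^2\theta^2\omega+O(h^2)$, and $\mathbf Et_k=O(h+qh^3)$ for $k=2,3,5$. By (16), $\beta_4v^2\theta^2\omega=\sigma_0\mu$. Hence Lemmas 4 and 5 give
$$\mathbf E\widetilde T=\mu+O(\varepsilon).\tag{18}$$

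*The main term.* Let $a$ be the vector of diagonal entries of $A$. It is orthogonal to $\mathbf 1$. Put $A'=I_0\operatorname{diag}(a)I_0$ and
$$Q=\operatorname{tr}(GA'GA')=\langle aa^T,\ I_0(G\circ G)I_0\rangle,\qquad W=\langle A,H\rangle+\beta_2Q .$$
We have $\|A\|\gamma(H)\le\ell$ and $\gamma(aa^T)\|G\circ G\|\le Ch$. So Lemma 2 applies to $W$ with $\delta\le Ch$.

The diagonal of $A'$ is $(1-2/N)a$. By Lemma 3,
$$\mathbf EQ=O(h),\qquad \mathbf Et_1Q=O(h^2),\qquad \mathbf EQ^2=2v^2\theta^2\omega+O(h^2).$$
Together with (15) and (16), this gives
$$\mathbf{Var}W=\sigma_0^2\,(s^2+O(h)).\tag{19}$$

*The remainder.* Put $R=\operatorname{tr}\phi(\Delta)-W$ and $\varphi(x)=\phi(x)-x-\beta_2x^2-\beta_3x^3$. Then $|\varphi''(x)|\le Cx^2$. By Lemma 4, up to an additive constant and with non-random coefficients,
$$R=\beta_2(t_2-Q)+\beta_3t_3+O(h)\,t_1+O(h)\,t_2+\operatorname{tr}\varphi(\Delta).$$
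Now $t_2-Q=\operatorname{tr}\big(G(A-A')G(A+A')\big)$, and the diagonal of $A-A'$ is $2a/N$. So Lemma 3(b) gives $\mathbf E(t_2-Q)^2=O(h^2)$. It also gives $\mathbf Et_2^2\le C(\theta^2\omega+h^2)$. Lemma 3(c) bounds $\mathbf Et_3^2$, and $\mathbf Et_1^2=O(h)$.

Apply Lemma 1(b) to the four polynomial terms and Lemma 5 to the last term. Since $\theta^2\omega\le Chs^2$, we get
$$\mathcal D(R)\le C(h^2+\theta^2h\omega+qh^4)\le C\sigma_0^2(\varepsilon^2+hs^2).\tag{20}$$
For later use we note that (18)–(20) imply
$$\mathbf E(\widetilde T-\mu)^2\le C(s^2+\varepsilon^2).\tag{21}$$

To finish, we may assume that $\varepsilon/s$ is small. By Lemma 2, (19) and (20), the distribution function of $\widetilde T-\mathbf E\widetilde T$ is within $C(\varepsilon/s+\sqrt h)$ of $\Phi(\cdot/s)$. By (18), replacing $\mathbf E\widetilde T$ by $\mu$ costs $C\varepsilon/s$. By (17), replacing $\widetilde T$ by $T$ costs $C\varepsilon$. □

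*Proof of Theorem 2.* For the BNP test put $\varepsilon=\sqrt h$ and $\widetilde T=T$, so that (21) follows from (15). For all three tests $\varepsilon\to0$, and the error in Theorem 3 or 4 is at most $C\varepsilon/\min(s,1)$. Let $z_N$ be the critical value for $T$, and put
$$\eta=\sqrt{rh\tau/2},\qquad \bar s^{\,2}=\max(1,\kappa+\tau).$$

*The critical value.* For normal errors, $NP_{ii}/\nu$ has the beta distribution with parameters $p/2$ and $(\nu-p)/2$. Hence the mean of $\theta$ is at most $2/N$. Since $\tau\le Cqh\le CN$, we get $s\to1$ and $\mu\to0$ in probability. So $T$ is asymptotically standard normal, and $z_N\to z_\alpha$.

*The upper bound.* As a function of $\theta\in[0,1]$, $s^2$ is convex, so $s\le\bar s$. Also $s\ge\theta\sqrt\tau$, so $\mu/s\le\eta$. If $s\ge\sqrt\varepsilon$, then for large $N$
$$\mathbf P^*(T>z_N)=\Phi\Big(\frac{\mu-z_N}s\Big)+O(\sqrt\varepsilon)\le\Phi\Big(\eta-\frac{z_N}{\bar s}\Big)+O(\sqrt\varepsilon).\tag{22}$$
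If $s<\sqrt\varepsilon$, then $\mu\le Cs^2\le C\varepsilon$. In that case (17), (21) and Chebyshev's inequality give $\mathbf P^*(T>z_N)=O(\varepsilon)$. Both bounds are uniform in $X$. Averaging proves the upper bound in (2).

*The lower bound.* Along those $N$ for which $\kappa+\tau\le1$, we have $\eta\to0$, and normal errors attain (2). Now let $\kappa+\tau>1$. Take independent rows
$$\mathcal E_i=\chi_i\,g_i,\qquad g_i\sim N_p(0,I_p),\qquad \mathbf P(\chi_i=1)=1-\mathbf P(\chi_i=0)=\varrho:=c+N^{-1/4},\tag{23}$$
with $\chi_i$ independent of $g_i$. With probability tending to one, $n_1=\sum_i\chi_i$ satisfies $p<n_1<N$ and $n_1-p\le2N^{3/4}$.

On this event the column space of $\mathcal E$ has dimension $p$ almost surely and does not contain $\mathbf 1$. Hence $I_0\mathcal E$ has rank $p$. Let $P_0$ be the projection onto the columns of $\mathcal E$. Then $P+N^{-1}\mathbf 1\mathbf 1^T-P_0$ is a projection of rank one, and $\operatorname{diag}(\chi_i)-P_0$ is a projection of rank $n_1-p$. Therefore $\sum_i(P_{ii}-\chi_i)^2=o(N)$, and $\theta\to1$ in probability.

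It follows that $s=\bar s(1+o_P(1))$ and
$$\frac\mu s=\eta\sqrt{\frac{\tau}{\kappa+\tau}}\,(1+o_P(1))=\eta\,(1+o_P(1))+o_P(1),$$
because $\eta\kappa/(\kappa+\tau)\le C\sqrt h$. By the equality in (22), the law (23) attains (2).

Finally, replace the value 0 of $\chi_i$ by a number $t>0$. The roots are continuous in $\mathcal E$ wherever $I_0\mathcal E$ has rank $p$, and the rejection region is open. By Fatou's lemma, a small enough $t=t_N$ lowers the rejection probability by at most $1/N$. The rows then have the law $\varrho N_p(0,I_p)+(1-\varrho)N_p(0,t_N^2I_p)$. □

*Proof of Theorem 1.* Let $m=N/(q+1)$ be the group size. The matrix $G$ has zero diagonal. Its other entries equal $h$ within groups and $-(1-h)/N$ between groups. Hence condition $\mathbf A$ holds, $\kappa=0$, and
$$\omega=N(m-1)h^4+O(N^{-2}),\qquad \tau=\frac{brq^2}{N}(1+o(1))+o(1).$$
Theorem 2 therefore gives (1) for the BNP test. It also gives (1) for the Wilks and LH tests when $qh^2$ is bounded.

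For the remaining cases we need one fact about normal errors. As in [1] and [2], the roots are then distributed as the eigenvalues of $B(B+B')^{-1}$, where $B\sim W_q(p,I_q)$ and $B'\sim W_q(\nu-p,I_q)$ are independent Wishart matrices. The standard bounds for Gaussian singular values [22] show that $\|B/p-I_q\|$ and $\|B'/(\nu-p)-I_q\|$ are $O_P(\sqrt h)$. Thus
$$\lambda_1=c+O_P(\sqrt h)\quad\text{for normal errors.}\tag{24}$$

*The Wilks and LH tests.* By passing to subsequences, it remains to show that $\alpha^*\to1$ when $qh^2\to\infty$. In this case $\varepsilon\asymp qh^{5/2}$ and $\tau\asymp qh$.

For normal errors we still have $s\to1$ and $\mu\to0$ in probability. By (24), $T=\widetilde T$ with probability tending to one. So (21) gives $z_N=O(1+\varepsilon)$.

Under (23), with probability tending to one, $\mu\asymp qh^{3/2}$ and $s\asymp\sqrt{qh}$. Both $s$ and $1+\varepsilon$ are $o(qh^{3/2})$. Since $T\ge\widetilde T$, inequality (21) shows that the rejection probability tends to one.

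*Roy's test.* Let $q\to\infty$. By (24), the critical value is at most $c+C_1\sqrt{v/(2m)}$ for some constant $C_1$. Use the law (23) and fix an integer $L$. For $j\le L$, let $x_j$ be the unit vector equal to $(2m)^{-1/2}$ on group $2j-1$, to $-(2m)^{-1/2}$ on group $2j$, and to zero elsewhere. It lies in the range of $H$, so
$$\lambda_1\ge x_j^TPx_j\ge x_j^TP_0x_j .$$

Let $\bar\chi_j$ be the mean of the $\chi_i$ over these two groups. Given all the $\chi_i$, the variable $x_j^TP_0x_j$ is $\bar\chi_j$ times a beta variable with parameters $p/2$ and $(n_1-p)/2$. That beta variable equals $c/\varrho+O_P(N^{-1/2})$. Since $m=o(N)$,
$$\sqrt{2m/v}\,\big(x_j^TP_0x_j-c\big)=\sqrt{2m/v}\,(\bar\chi_j-\varrho)+o_P(1).$$
Since $m\to\infty$, the right-hand sides for $j\le L$ converge jointly to independent standard normal variables. So the lower limit of the rejection probability is at least $1-\Phi(C_1)^L$. Letting $L\to\infty$ proves the claim.

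In both cases, (23) may be replaced by a mixture of two non-degenerate normal laws, as in the proof of Theorem 2. □

## References

[1] A. A. Lipatiev and V. V. Ulyanov, Non-asymptotic analysis of approximations for Lawley–Hotelling and Bartlett–Nanda–Pillai statistics in high-dimensional settings, 2020.

[2] H. Wakaki, Y. Fujikoshi and V. V. Ulyanov, Asymptotic expansions of the distributions of MANOVA test statistics when the dimension is large, Hiroshima Math. J., **44** (2014), 247–259.

[3] G. E. P. Box and G. S. Watson, Robustness to non-normality of regression tests, Biometrika, **49** (1962), 93–106.

[4] K. V. Mardia, The effect of nonnormality on some multivariate tests and robustness to nonnormality in the linear model, Biometrika, **58** (1971), 105–121.

[5] C. L. Olson, Comparative robustness of six tests in multivariate analysis of variance, J. Amer. Statist. Assoc., **69** (1974), 894–908.

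[6] H. Wakaki, H. Yanagihara and Y. Fujikoshi, Asymptotic expansions of the null distributions of test statistics for multivariate linear hypothesis under nonnormality, Hiroshima Math. J., **32** (2002), 17–50.

[7] Z. Bai, K. P. Choi and Y. Fujikoshi, Limiting behavior of eigenvalues in high-dimensional MANOVA via RMT, Ann. Statist., **46** (2018), 2985–3013.

[8] G. Calhoun, Hypothesis testing in linear regression when $k/n$ is large, J. Econometrics, **165** (2011), 163–174.

[9] S. Anatolyev, Inference in regression models with many regressors, J. Econometrics, **170** (2012), 368–382.

[10] L. Xia, O. Y. Feng, Y. Feng, M. Xu and R. J. Samworth, Is the regression $F$-test doubly robust?, arXiv:2609.39905.

[11] Y. Li, G. Pan and W. Zhou, When is Hotelling's $T^2$ asymptotically $F$-distributed?, arXiv:2610.12903.

[12] P. Diaconis and M. Shahshahani, Generating a random permutation with random transpositions, Z. Wahrsch. Verw. Gebiete, **57** (1981), 159–179.

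[13] L. Zhao, Z. Bai, C.-C. Chao and W.-Q. Liang, Error bound in a central limit theorem of double-indexed permutation statistics, Ann. Statist., **25** (1997), 2210–2227.

[14] S. Liu, Q.-M. Shao and J. Xu, Cramér-type moderate deviation for double index permutation statistics, arXiv:2603.25459.

[15] Q.-M. Shao and Z.-S. Zhang, Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs, Ann. Probab., **47** (2019), 61–108.

[16] Z.-S. Zhang, Berry–Esseen bounds for generalized $U$-statistics, arXiv:2104.03479.

[17] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields, **143** (2009), 1–40.

[18] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, Normal Approximation by Stein's Method, Springer, Heidelberg, 2011.

[19] T. Banica and S. Curran, Decomposition results for Gram matrix determinants, J. Math. Phys., **51** (2010), 113503.

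[20] J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal., **262** (2012), 2272–2288.

[21] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab., **42** (2014), 906–945.

[22] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 317–366.
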